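# The Unmodified Perry–Shanno Method with a Nonmonotone Line Search Has Complexity $O(\varepsilon^{-11/6})$ on Nonconvex Problems with a Bounded Level Set and Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Perry–Shanno memoryless quasi-Newton method can be accelerated on nonconvex problems by its steplengths alone, without restarting, skipping or damping the update. Suppose that the initial level set is bounded and that the gradient and Hessian are Lipschitz on a convex neighbourhood of it. Our line search then finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-11/6})$ iterations and $O(\varepsilon^{-11/6}\log(1/\varepsilon))$ gradient evaluations, independently of the dimension. The point is an iterate or a weighted average of iterates. The line search is nonmonotone and uses $\varepsilon$ and the problem constants. All iterates stay in the initial level set.

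**Keywords:** Memoryless Quasi-Newton Method, Nonconvex Optimization, Line Search, Complexity

## 1. Introduction

Our subject is the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$

with $f$ smooth and possibly nonconvex. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method of Perry [2] and Shanno [3] is

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-H_{k+1}g_{k+1},\tag{1.2}$$

$$H_{k+1}=\frac{s_k^Ty_k}{\|y_k\|^2}I+2\frac{s_ks_k^T}{s_k^Ty_k}-\frac{s_ky_k^T+y_ks_k^T}{\|y_k\|^2}.\tag{1.3}$$

It is the usual scaled L-BFGS method with memory one.

With exact searches this method coincides with the Polak–Ribière method, so Powell's example [5] shows that it can fail without convexity. The examples of Dai [6] and Diao [7] also apply to it. Han, Liu and Yin [4] obtained convergence by assuming $\|s_k\|\to0$.

Huang, Wu and Yuan [1] sought to remove that assumption by changing only the line search. They subtracted $\min\{\varepsilon_1,\|g_k\|^\mu\}t_k^2\|d_k\|^4$ from the right side of the Armijo condition and proved $\liminf\|g_k\|=0$. Their theorem gives no rate, and their steps need not exist. For example, take $f(x)=x^2/2$, $|x_1|\ge1$ and Wolfe constants $\delta,\sigma$. Their conditions require

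$$1-\sigma\le t_1\le\frac{1-\delta}{1/2+\varepsilon_1x_1^2},$$

which is impossible for large $|x_1|$.

Other guarantees for limited-memory methods come from altering the direction, for instance by cautious updates [9]. As far as we know, the best dimension-free nonconvex bounds for nonlinear conjugate gradient and L-BFGS directions have the order $\varepsilon^{-2}$ of the gradient method, and they use restarts or safeguards [10, 11]. With a Lipschitz Hessian, better orders are known for methods designed for the purpose. Accelerated gradient methods attain $\varepsilon^{-7/4}$ [12, 13], and a full-matrix method based on online learning attains $n^{1/4}\varepsilon^{-13/8}$ [14].

We prove that a line search can give (1.2)–(1.3) both global convergence and acceleration. Under a bounded level set and Lipschitz gradient and Hessian, Theorem 4.1 gives the dimension-free bound $O(\varepsilon^{-11/6})$ for the iterates and certain averages of them. Every steplength is positive and every pair satisfies $s_k^Ty_k>0$. The search is nonmonotone and depends on the problem constants. We do not reach the exponent $7/4$, and we make no claim about practical efficiency.

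The proof has three ingredients.

1. A run of nearly exact steps accelerates, although only consecutive gradients are known to be nearly orthogonal.
2. Where the function is nearly quadratic along the ray, one suitably inexact step erases the momentum.
3. Elsewhere, the secant equation gives $x_{k+1}+d_{k+1}=x_k-H_{k+1}g_k$. The method can therefore step far uphill, collect a well-conditioned pair, and come back.

Testing the next direction inside a line search is an idea of Grippo and Lucidi [8]. Temporary increases of $f$ appear in the watchdog technique [16]. Averaging over a short run under a Lipschitz Hessian follows Li and Lin [13], and our weights are those of residual smoothing [15].

Section 2 describes the line search. Section 3 proves global convergence, and Section 4 proves the complexity bound.

## 2. Algorithm

Let $x$, $g$ and $d$ be the current iterate, gradient and descent direction. Put

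$$v=\frac{d}{g^Td},\qquad \nu=\frac1{\|v\|}.$$

Thus $g^Tv=1$, the search ray is $x-\tau v$ with $\tau>0$, and $\nu$ is the initial rate of decrease per unit length. For a trial value $\tau$ put

$$s=-\tau v,\qquad g_+=\nabla f(x+s),\qquad y=g_+-g,\qquad \rho=g_+^Tv.$$

Then $s^Ty=\tau(1-\rho)$. When $\rho<1$ and $g_+\neq0$, define

$$\hat y=\frac y{1-\rho},\quad w=g+\hat y,\quad b=\hat y^Tg+(1+\rho)\|\hat y\|^2,\quad Q=\|w\|^2+\rho^2\|\hat y\|^2,\quad \lambda=\frac bQ.\tag{2.1}$$

To *move* means to perform one iteration of (1.2)–(1.3). The positive parameters $\psi_0,K,\kappa,\theta_0,\theta_1,\rho_0,\psi_1,\nu_*,h$ are fixed, in this order, in Sections 3 and 4. They do not depend on $\varepsilon$. Let $E=\kappa\varepsilon^{5/3}$, and let $L$ be the Lipschitz constant of the gradient.

A *descent scan* visits points of the ray at spacing $h$ and stops at the first with $\rho\le\rho_0$. The *wall of level $\psi$* is the first point of the ray, on a grid of spacing $\psi/L$, where the slope $g_+^Td/\|d\|$ is at least $\psi$.

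**Round.** Make a descent scan from $x$, ending at $p$.

(a) If $\nu\ge\nu_*$, move to $p$.

(b) Otherwise, if a scanned point has $\rho\le3/5$ and either $\|g_+\|\le\theta_1$ or $|\lambda|\le0.9$, move to it.

(c) Otherwise, find the wall $z$ of level $\psi_1$ and put $q=\nabla f(z)$. If $\|g-\frac34q\|\le0.3\|q\|$, first move to $p$ and replace $z$ by the point of the new ray at distance $\|z-p\|$ from $p$. In either case, now move to $z$. Let $x,\tau,w,b$ refer to this move. Make a descent scan of the new ray, beginning at $x-\tau w/|b|$, and move to its end.

**Excursion with target $p$ on the ray.** Move from $x$ to the wall $z$ of level $\psi_0$. Then move with steplength $t=1-\|p-x\|/\|z-x\|$.

**Cycle.** Within a cycle, renumber the iterates from $0$ and put $G_j=\|g_j\|^2$ and $S_0=0$. For $j=0,1,\dots$ do the following.

C1. Put $T_j=\max\{KG_j,E\}$ if $S_j\le E$, and $T_j=KG_j$ otherwise.

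C2. If $\rho(T_j)>0$, make an excursion with target $x_j-T_jv_j$ and end the cycle.

C3. Find by bisection $\tau_j\in(0,T_j]$ with $|\rho(\tau_j)|\le\varepsilon^{12}$. Put $p=x_j-\tau_jv_j$.

C4. If $S_j>E$, find by bisection $\tau\in[\tau_j/2,3\tau_j]$ with $|b(\tau)|\le\varepsilon^{12}$, move to $x_j-\tau v_j$ and end the cycle.

C5. If $\|\nabla f(p)\|^2>T_j$, make an excursion with target $p$ and end the cycle.

C6. Move to $x_{j+1}=p$ and put $S_{j+1}=S_j+\tau_j$. If $j\ge1$, evaluate the gradient at

$$\bar x=\frac1m\sum_{i=2}^{j+1}\frac{x_i}{G_i},\qquad m=\sum_{i=2}^{j+1}\frac1{G_i}.\tag{2.2}$$

The averages (2.2) are used only for stopping.

**Algorithm 1.** Stop as soon as an iterate or an average has gradient norm at most $\varepsilon$.

Step 0: Choose $x_1$ and put $d_1=-g_1$.

Step 1: Perform rounds until one ends with $\|g\|\le\theta_1$.

Step 2: Make an excursion whose target is the current point.

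Step 3: While $\|g\|\le\theta_0$, perform a cycle. Then go to Step 1.

## 3. Global Convergence

Assume $g_1\ne0$ and put $F=f(x_1)$.

**Assumption A.** The set $\Omega=\{x\mid f(x)\le F\}$ has diameter at most $D$.

**Assumption B.** The gradient is $L$-Lipschitz on a convex set $U$ containing all points within distance $1$ of $\Omega$.

Since $\Omega$ contains a minimizer, $\|\nabla f\|\le LD$ on $\Omega$ and $F-\min f\le LD^2/2$. Put

$$\Delta=\frac{\|g_1\|^2}{4L},\qquad \psi_0=\min\Big\{\frac{\Delta}{8D},\,L\Big\}.$$

Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $L,D,\Delta$ and on parameters already fixed. They never depend on $n$ or $\varepsilon$.

**Lemma 3.1.** *Consider a move with $\rho<1$ and $g_+\ne0$. Let $H$ be the new matrix and $\gamma=s^Ty/\|y\|^2$.*

*(i) We have $Hy=s$, and the eigenvalues of $H$ lie in $[\gamma/2,\ 2\|s\|^2/s^Ty]$.*

*(ii) We have $d_+=-\gamma(w+bv)$ and*

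$$v_+=\lambda v+w/Q,\qquad w^Tv=0,\qquad \|w\|/Q\le\sqrt2/\|g_+\|.\tag{3.1}$$

*If $b<0$, the new ray passes through $x-\tau w/|b|$.*

*(iii) We have $|\lambda|\le\min\{2\|\hat y\|/\|g_+\|,\ \sqrt2/|\rho|\}$, and $\lambda\ge-1/(4\rho)$ if $\rho>0$. In particular, for $\rho\le3/5$,*

$$\|v_+\|\le\frac{2+5\|y\|\|v\|}{\|g_+\|}.\tag{3.2}$$

*(iv) If $|\rho|\le1/2$ and both endpoints lie in $\Omega$, then, up to errors $O(|\rho|/\|g_+\|^4)$,*

$$\lambda=1-\frac{g^Tg_+}{\|g_+\|^2},\qquad \frac wQ=\frac{g_+}{\|g_+\|^2},\qquad y^Tv_+=0.$$

**Proof.** The secant equation follows from (1.3). If $s$ and $y$ are parallel, then $H=\gamma I$. Otherwise $H=\gamma I$ on the orthogonal complement of their span. On the span it has trace $2\|s\|^2/s^Ty$ and determinant $\|s\|^2/\|y\|^2$. This proves (i).

Substituting $s^Tg_+=-\tau\rho$ in (1.2)–(1.3) gives the formula for $d_+$. We also have

$$v^T\hat y=-1,\qquad g_+=w-\rho\hat y,\qquad b=\hat y^Tw+\rho\|\hat y\|^2.$$

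Hence $w^Tv=0$, $g_+^T(w+bv)=Q$ and $\|g_+\|^2\le2Q$, which give (3.1). If $b<0$, the steplength $\tau/(\gamma|b|)$ reaches the stated point.

Part (iii) follows from $|b|\le\|\hat y\|\sqrt{2Q}$ and, for $\rho>0$, from $b\ge-\|w\|^2/(4\rho)$.

For (iv), note that $w=g_++O(\rho)$, $b=y^Tg_++O(\rho)$ and $Q=\|g_+\|^2+O(\rho)$. Moreover $y^Tv_+=-\rho(1-\rho)\|\hat y\|^2/Q$. Now use $Q\ge\|g_+\|^2/2$. ∎

**Lemma 3.2.** *Let Assumptions A and B hold.*

*(i) If $h\le\min\{1,\rho_0\nu/L\}$, then $f$ decreases along any descent scan beginning in $\Omega$, and the scan visits at most $D/h+1$ points. If it begins at $x$, every scanned point with $\rho\le3/5$ has value at most $f(x)-\nu^2/(4L)$.*

*(ii) If $f(x)\le F-\Delta/2$ and $\psi\le\psi_0$, the wall $z$ of level $\psi$ is found in at most $LD/\psi$ evaluations. Its slope lies in $[\psi,2\psi]$, and $f(z)\le F-\Delta/4$.*

**Proof.** In (i), $\rho$ changes by at most $\rho_0$ over one grid interval. It is therefore positive on every interval traversed, and the scan stays in $\Omega$. Reaching $\rho\le3/5$ from $x$ takes distance at least $0.4\nu/L$. Over that distance $f$ falls by at least $0.32\nu^2/L$.

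In (ii), the slope is at most $2\psi$ up to the wall. If one grid point lies in $\Omega$, the next is within $2D$ of $x$ and has value at most $f(x)+4\psi D\le F$. Thus all visited points lie in $\Omega$. Consequently $\|z-x\|\le D$ and $f(z)\le f(x)+2\psi D$. ∎

Call a move *admissible* if its steplength is positive, $s^Ty>0$, and it ends in $\Omega$.

**Lemma 3.3.** *Let Assumptions A and B hold, and fix $\theta_1,\nu_0>0$. The parameters $\rho_0,\psi_1,\nu_*,h$ can be chosen so that the following holds. Suppose that Step 1 is entered at $x\in\Omega$ with*

$$\nu\ge\nu_0,\qquad f(x)-\nu^2/(4L)\le F-\Delta/2.$$

*Then all its moves are admissible, and the first round lowers $f$ by at least $\nu^2/(4L)$. Every round lowers $f$ by at least a positive constant and uses $O(1)$ evaluations.*

**Proof.** Choose $\rho_0\le0.1$ so that the errors in Lemma 3.1(iv) are at most $0.1$ whenever $|\rho|\le\rho_0$ and $\|g_+\|\ge\theta_1$. Next choose $\psi_1\le\psi_0$ small, then $\nu_*\le\min\{\nu_0,\theta_1/4\}$ small, and finally $h$ small, as required below. We show inductively that every round begins with

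$$\nu\ge\underline\nu:=\min\Big\{\nu_*,\ \frac{\theta_1}{2+5LD/\nu_*}\Big\}.$$

The next value of $\nu$ matters only when the new gradient has norm greater than $\theta_1$.

In cases (a) and (b), Lemma 3.2 gives the decrease. In case (a), the bound on the next $\nu$ follows from (3.2). In case (b), (3.1) gives

$$\|v_+\|^2\le0.81\|v\|^2+2/\theta_1^2\le\|v\|^2.$$

The first round is of type (a). In case (c) we therefore have $\|g\|>\theta_1$ and $f(x)\le F-\Delta/2$.

Consider the final run of consecutive scanned points with $\rho\le3/5$. All of them have $\|g_+\|>\theta_1$ and $|\lambda|>0.9$. The first has $\rho\ge1/2$, so its $\lambda$ is at least $-1/2$, hence greater than $0.9$. On this run $Q\ge\theta_1^2/2$, so neighbouring values of $\lambda$ differ by less than $1$ when $h$ is small. Thus $\lambda>0.9$ at $p$. Writing $g_p=\nabla f(p)$, Lemma 3.1(iv) gives

$$g^Tg_p\le\|g_p\|^2/5.\tag{3.3}$$

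The vectors $g$ and $g_p$ cannot both lie within $0.3\|q\|$ of $\frac34q$. If they did, then $\|g_p\|\le1.05\|q\|$ and $q^Tg_p\ge0.9\|q\|\|g_p\|$. This would give

$$g^Tg_p\ge0.375\|q\|\|g_p\|>\|g_p\|^2/3,$$

contrary to (3.3).

Suppose that the preliminary move to $p$ is made. Since $\lambda>0.9$, (3.1) shows that the new $\nu$ is $O(\nu_*)$ and that the unit direction changes by $O(\nu_*)$. The wall lies beyond $p$, so $z$ also changes by $O(\nu_*)$.

In both cases the move to $z$ starts from a gradient, again denoted $g$, with

$$\|g\|>\theta_1,\qquad \|g-\tfrac34q\|>0.3\|q\|.$$

For small $\nu_*$ it ends in $\Omega$, with gradient $q+O(\nu_*)$ and slope in $[\psi_1/2,3\psi_1]$. Hence $1/(1-\rho)=O(\nu_*)$, $w=g+O(\nu_*)$, and

$$(1-\rho)b=y^Tg-\|y\|^2+O(\nu_*)=\tfrac18\|q\|^2-2\|g-\tfrac34q\|^2+O(\nu_*)\le-\theta_1^2/30.$$

The last inequality uses $\|g\|\le3.5\|g-\frac34q\|$. Also $\psi_1^2/(4L)\le s^Ty\le4\psi_1D$.

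By Lemma 3.1(ii), the new ray passes through $x-\beta w$, where

$$c\psi_1^2\le\beta=\frac{s^Ty}{(1-\rho)|b|}\le\frac{120\psi_1D}{\theta_1^2}.$$

For small $\psi_1$ we have $\beta\le1/L$ and $\beta\|w\|\le1$. For small $\nu_*$ the descent lemma then gives

$$f(x-\beta w)\le f(x)-\beta\theta_1^2/4.$$

At $z$, Lemma 3.1 gives

$$\|v_+\|\le1/\|w\|+\sqrt2\|v\|/|\rho|\le2/\theta_1+3/\psi_1\le1/\nu_*.$$

The final scan therefore preserves the decrease. It ends with $\rho\le\rho_0$, so (3.2) shows that the next round begins with $\nu\ge\underline\nu$. ∎

**Theorem 3.1.** *Let Assumptions A and B hold. Repeat Step 1 with $\theta_1=1,\frac12,\frac13,\dots$, each time taking $\nu_0$ to be the current $\nu$. Then all moves are admissible, and either a stationary point is reached or $\liminf\|g_k\|=0$.*

**Proof.** The first round lowers $f$ by at least $\Delta$, so Lemma 3.3 applies to every repetition. Each repetition ends because $f$ is bounded below. ∎

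## 4. Complexity

**Assumption C.** The Hessian is $M$-Lipschitz on $U$.

Constants may now depend on $M$ as well, and $\varepsilon$ is assumed to be below a sufficiently small constant.

**Lemma 4.1.** *Under Assumptions A and B there are constants $r,C_1>0$ and $c_0\in(0,1/2]$ with the following property. Put*

$$\omega=\min\{1,\ c_0^2/(12L)\},\qquad \Phi(x)=f(x)-\omega\|\nabla f(x)\|^2.$$

*If $f(x)\le F-\Delta/2$, $\|g\|\le r$ and $\|p-x\|\le r$, then both moves of the excursion with target $p$ are admissible. Its endpoint $x'$ satisfies $\nu'\ge c_0\|g'\|$ and*

$$\Phi(x')\le f(p)-\frac\omega4\|\nabla f(p)\|^2+C_1\|g\|^2.\tag{4.1}$$

**Proof.** The outward pair satisfies $s^Ty\ge\psi_0\|s\|\ge\psi_0^2/L$. Hence $\|H\|\le2D/\psi_0$. For small $r$ we have $t\in[1/2,1]$. The direction at the wall is $-H(g+y)=-s-Hg$, so

$$x'=p-tHg.$$

Thus $\|x'-x\|=O(r)$, and the return pair differs from $(-s,-y)$ by $O(r)$. For small $r$, the point $x'$ lies in $\Omega$ and the return pair has inner product at least $\psi_0^2/(2L)$. By Lemma 3.1(i), the next matrix has bounded condition number. This gives $c_0$.

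Finally, $\|x'-p\|=O(\|g\|)$ implies

$$f(x')\le f(p)+O\big(\|g\|\|\nabla f(p)\|+\|g\|^2\big),\qquad \|g'\|^2\ge\tfrac12\|\nabla f(p)\|^2-O(\|g\|^2).$$

Young's inequality gives (4.1). ∎

The cost in (4.1) involves only the gradient at departure, and a large gradient at the target helps. Call an iterate *reset* if $\nu\ge c_0\|g\|$, and fix $K=8(C_1+1)/\omega$.

In Lemmas 4.2–4.4, Assumptions A–C hold and we consider a cycle starting at a reset iterate with $\|g_0\|\le\theta_0$ and $f(x_0)\le F-\Delta/2$. We follow it as long as the algorithm has not stopped, so $\|g_j\|>\varepsilon$. With $s_{-1}=0$, put

$$\ell_j=T_j\|v_j\|+\|s_{j-1}\|,\qquad \eta_j=T_j\ell_j\|v_j\|^2.$$

Since $\|g_j\|\|v_j\|\ge1$, we have $\eta_j\ge\ell_j\ge\|g_j\|>\varepsilon$. Call $j$ *regular* if $\eta_j\le\eta_*$, where $\eta_*\le\min\{r,1/3\}$ is a sufficiently small constant.

**Lemma 4.2.** *Suppose that $0,\dots,j$ are regular, and let $a_j=v_j^T\nabla^2f(x_j)v_j$. For $0<\tau\le3T_j$,*

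$$\rho(\tau)=1-a_j\tau+O(\eta_j),\qquad f(x_j-\tau v_j)-f(x_j)=-\tau\Big(\frac{1+\rho(\tau)}2+O(\eta_j)\Big).\tag{4.2}$$

*If $j\ge1$, then also*

$$g_j^Ty(\tau)=G_j\big(\rho(\tau)-1+O(\eta_j)\big).\tag{4.3}$$

*Whenever C3 is executed,*

$$\tau_j\ge cG_j,\qquad \tau_0\ge6\omega G_0.\tag{4.4}$$

*The constants do not depend on $\kappa$, $\theta_0$ or $\eta_*$.*

**Proof.** Taylor's formula and the trapezoidal rule give (4.2), because $\tau^2\|v_j\|^3\le9\eta_j$. The bound for $\tau_0$ follows from $1/2\le1-\rho\le L\tau_0\|v_0\|^2$ and $\|v_0\|\le1/(c_0\|g_0\|)$.

Let $j\ge1$, and assume (4.4) for $j-1$. By Lemma 3.1,

$$v_j=u+e,\qquad u=\lambda_{j-1}v_{j-1},\qquad e=g_j/G_j+O(\varepsilon^8),$$

where $\|u\|\le\|v_j\|$ and $\|e\|^2\le2/G_j$.

Let $A'$ be the mean Hessian on the preceding segment, so that $y_{j-1}=-\tau_{j-1}A'v_{j-1}$. We have $\lambda_{j-1}=O(1/\varepsilon)$, $1/\tau_{j-1}=O(\varepsilon^{-2})$ and $y_{j-1}^Tv_j=O(\varepsilon^8)$. Together with $s_{j-1}^Ty_{j-1}>0$, these give

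$$u^TA'v_j=O(\varepsilon^5),\qquad u^TA'u\ge0.$$

Let $A$ be the mean Hessian on the trial segment. Then $y=-\tau Av_j$ and $\|A-A'\|\le3M\ell_j$. Since $\ell_j\|v_j\|^2\ge\|v_j\|\ge c$, the errors $O(\varepsilon^5)$ and $O(\varepsilon^8)$ are absorbed in the following estimates:

$$\frac{g_j^Ty}{G_j}=v_j^Ty+\tau u^TAv_j+O(\varepsilon^8\|y\|)=\rho-1+O(\eta_j),$$

$$1-\rho=\tau v_j^TAv_j=\tau\big(e^TA'e+2u^TA'v_j-u^TA'u\big)+O(\eta_j)\le\frac{2L\tau}{G_j}+O(\eta_j).$$

The first is (4.3). The second, at $\tau=\tau_j$, gives (4.4) for small $\eta_*$. ∎

**Lemma 4.3.** *There is a choice of $\kappa$ such that, for small $\theta_0$ and $\varepsilon$, every index of the cycle is regular, $\|v_j\|=O(1/\varepsilon)$, and the cycle has $O(\varepsilon^{-1/6})$ moves.*

**Proof.** The reset condition and (3.2) give $\|v_0\|,\|v_1\|\le C/\varepsilon$.

Suppose first that $6\omega G_0>E$. Then $T_0=KG_0$ and $\eta_0=O(\theta_0)$. If index $1$ is reached, then $S_1>E$ by (4.4), so it is the last index and $T_1=KG_1$. By C5 we have $G_1\le KG_0$, so (3.2) gives $\|v_1\|=O(1/\|g_1\|)$. Hence $\eta_1=O(\theta_0)$ too, and the lemma holds in this case.

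Now suppose that $6\omega G_0\le E$. We prove $\|v_j\|\le N/\varepsilon$ by induction, for a constant $N$ fixed below. The constants written $C$ or $C_i$ in this proof do not depend on $N$ or $\kappa$.

Assume the bound up to index $j$, and regularity before $j$. We have $T_0\le CE$, and C5 gives $T_{i+1}\le KT_i$. If an index $i\ge2$ is reached, then $\tau_{i-2}\le S_{i-1}\le E$, so $T_{i-2}\le CE$ by (4.4). Therefore, for $i\le j$,

$$T_i\le CE,\qquad \ell_i\le CNE/\varepsilon,\qquad \eta_i\le CN^3E^2/\varepsilon^3.$$

The last bound is a constant multiple of $\varepsilon^{1/3}$, so $j$ is regular.

Suppose that $j\ge1$ and that C6 is executed without stopping. For $1\le i\le j$, (4.3) gives $|g_i^Tg_{i+1}|\le CG_i\eta_i$. By Lemma 3.1(iv) and (4.4),

$$|\lambda_i-1|\le C\frac{G_i}{G_{i+1}}\eta_i+C\varepsilon^8\le CN^3E^2\varepsilon^{-5}\tau_i.\tag{4.5}$$

Since $S_{j+1}\le E+T_j\le CE$, it follows that

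$$\sum_{i=1}^j|\lambda_i-1|\le C_2N^3E^3\varepsilon^{-5}=C_2N^3\kappa^3.$$

Choose $\kappa=(2C_2)^{-1/3}/N$, so that this sum is at most $1/2$.

Let $m$ and $\bar x$ be as in (2.2). By (3.1), $\|v_{i+1}\|^2\le\lambda_i^2\|v_i\|^2+2/G_{i+1}$. Hence

$$\|v_i\|^2\le V^2:=3(\|v_1\|^2+2m),\qquad 1\le i\le j+1.$$

Summing (3.1), and using $j\le Cm$, gives

$$\sum_{i=2}^{j+1}\frac{g_i}{G_i}=v_{j+1}-v_1-\sum_{i=1}^j(\lambda_i-1)v_i+O(m\varepsilon^8).$$

The iterates being averaged lie within distance $CNE/\varepsilon$ of one another. Expanding their gradients about $\bar x$, the linear terms cancel, and Assumption C gives

$$\varepsilon<\|\nabla f(\bar x)\|\le\frac{3V}m+C\varepsilon^8+C\Big(\frac{NE}\varepsilon\Big)^2\le\frac{3V}m+\frac\varepsilon2.$$

Thus $m^2\varepsilon^2\le108(\|v_1\|^2+2m)$. It follows that

$$m\le C_3/\varepsilon^2,\qquad V\le C_4/\varepsilon.$$

Taking $N\ge C_4$ large enough to cover $v_0$ and $v_1$ closes the induction.

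Finally, the Cauchy–Schwarz inequality and (4.4) give

$$(j-1)^2\le\Big(\sum_{i=2}^jG_i\Big)\Big(\sum_{i=2}^j\frac1{G_i}\Big)\le CE/\varepsilon^2.$$

Hence $j=O(\varepsilon^{-1/6})$. ∎

**Lemma 4.4.** *With the parameters of Lemma 4.3, the cycle is well defined and all its moves are admissible. Unless the algorithm stops, it ends at a reset iterate $x'$ with*

$$\Phi(x')\le\Phi(x_0)-cE.\tag{4.6}$$

**Proof.** By (4.2), every move in C6 lowers $f$ by at least $\tau_j/3$. Since $\tau_0\ge6\omega G_0$,

$$f(x_j)\le\Phi(x_0)-S_j/6\qquad(j\ge1).\tag{4.7}$$

For $j=0$ this holds after adding $G_0$ to the right side.

Suppose that the cycle ends in C2 or C5. Lemma 4.1 applies, because $\|g_j\|$ and $\|p-x_j\|$ are at most $\ell_j\le r$. In C2, (4.2) gives $f(p)\le f(x_j)-T_j/3$. In C5, we have $f(p)\le f(x_j)$ and $\|\nabla f(p)\|^2>T_j$. In either case, (4.1), (4.7) and the choice of $K$ give

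$$\Phi(x')\le\Phi(x_0)-\frac{S_j}6-\frac\omega4T_j+(C_1+1)G_j\le\Phi(x_0)-\frac{S_j}6-\frac\omega8T_j.$$

Either $S_j>E$ or $T_j\ge E$, so (4.6) holds.

Suppose instead that it ends in C4. Then $j\ge1$. On $[\tau_j/2,3\tau_j]$, (4.2) and (4.3) give

$$\rho=1-\tau/\tau_j+O(\eta_j)\le3/5,\qquad \hat y^Tg_j=-G_j(1+O(\eta_j)).$$

In particular, $\|\hat y\|^2\ge G_j(1-O(\eta_j))$. By (2.1), $b>0$ at $\tau_j/2$. Wherever $\rho\le-1$, and in particular at $3\tau_j$, we have $b\le-G_j/2$. Thus bisection succeeds, and the accepted point has $\rho>-1$.

We have $\tau_j\le KG_j\le KT_{j-1}\le CS_j$, by (4.4) and $S_j>E$. So (4.2) and (4.7) give, for small $\eta_*$,

$$\Phi(x')\le f(x')\le f(x_j)+C\eta_jS_j\le\Phi(x_0)-S_j/12.$$

This proves admissibility and (4.6). If $\|g'\|>\varepsilon$, then (3.1) gives

$$\|v'\|\|g'\|\le\sqrt2+2\varepsilon^{12}\|v_j\|/\|g'\|\le2.$$

Hence $x'$ is reset. ∎

**Theorem 4.1.** *Let Assumptions A, B and C hold. The parameters of Algorithm 1, and constants $C,\bar\varepsilon>0$, can be chosen in terms of $L$, $M$, $D$ and $\|\nabla f(x_1)\|$ alone so that the following holds for $0<\varepsilon\le\bar\varepsilon$.*

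*Every direction is given by (1.2)–(1.3), with $t_k>0$, $s_k^Ty_k>0$ and $x_k\in\Omega$. The algorithm returns an iterate or an average (2.2) with gradient norm at most $\varepsilon$. It uses at most*

$$C\varepsilon^{-11/6}\ \text{iterations}\qquad\text{and}\qquad C\varepsilon^{-11/6}\log(1/\varepsilon)\ \text{gradient evaluations}.$$

**Proof.** Take $K$, $\kappa$ and $\theta_0$ as above, with $\theta_0^2\le\Delta/4$. Choose $\theta_1\le r$ with $C_1\theta_1^2\le\omega\theta_0^2/2$. Choose the remaining parameters by Lemma 3.3, with $\nu_0=\min\{\|\nabla f(x_1)\|,c_0\theta_0\}$.

The first round gives $f\le F-\Delta$. Suppose inductively that Step 1 ends with a value $f'\le F-\Delta$. By Lemma 4.1, Step 2 produces a reset iterate with

$$\Phi\le f'+\omega\theta_0^2/2.$$

Each subsequent cycle starts with $f\le\Phi+\theta_0^2\le F-\Delta/2$. Lemma 4.4 applies, so the cycle lowers $\Phi$ by at least $cE$.

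If Step 1 is entered again, the current iterate is reset and $\|g\|>\theta_0$. Thus $\nu\ge\nu_0$ and

$$f-\frac{\nu^2}{4L}\le f-2\omega\|g\|^2\le\Phi-\omega\theta_0^2.$$

Lemma 3.3 applies again. If $J$ cycles have intervened, the first new round ends with

$$f\le f'-\omega\theta_0^2/2-cEJ.$$

This closes the induction and proves that all moves are admissible.

Both $f-F$ and $\Phi-F$ are bounded below on $\Omega$ by constants. The whole run therefore contains $O(1)$ rounds, $O(1)$ executions of Step 2, and $O(1/E)=O(\varepsilon^{-5/3})$ cycles. By Lemma 4.3, the number of iterations is

$$O(\varepsilon^{-5/3}\varepsilon^{-1/6})=O(\varepsilon^{-11/6}).$$

Rounds and excursions use $O(1)$ evaluations. In C3 and C4 the search intervals have length $O(1)$. On them, $\rho$ and $b$ respectively have Lipschitz constants $O(\varepsilon^{-2})$, because $\|v_j\|=O(1/\varepsilon)$ and, in C4, $\rho\le3/5$. Each bisection therefore uses $O(\log(1/\varepsilon))$ evaluations, and each average uses one. ∎

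**Remark.** The exponent $11/6$ comes from the factor $G_i/G_{i+1}$ in (4.5): a sudden fall of the gradient magnifies the error in the momentum coefficient. It remains open whether another steplength rule gives (1.2)–(1.3) the exponent $7/4$, and whether a monotone rule can achieve an exponent below $2$.
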